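# Blind identification of every mixture of up to $cN^q$ plane waves, for almost every array of $N$ sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The virtual array of order $2q$ built on $N$ sensors has of the order of $N^q$ elements, but it identifies all source configurations only insofar as it is free of ambiguities. This question is studied here for identical sensors and plane waves. For fixed $q\ge2$ and almost every array geometry, every mixture of at most $cN^q$ independent sources, with distinct wave vectors and non zero marginal cumulants of order $2q$, is blindly identified from its exact cumulants by linear algebra of polynomial size. The constant $c>0$ depends only on $q$ and on the dimension of the array. The sources need be neither generic nor separated. Moreover, for even $q$, the balanced arrangement and almost every linear array of large enough aperture, the first ambiguity occurs at asymptotically one half of the number of virtual sensors.

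*Key words:* Blind identification, Underdetermined mixture, Higher order statistics, Virtual array, Ambiguity, Functional transcendence, Valuation.

## 1 Introduction

An antenna array may receive many more sources than it has sensors. Higher order cumulants can still reveal the mixing matrix, because a cumulant matrix of order $2q$ behaves like the covariance matrix of a much larger Virtual Array (VA) [8] [6]. In this way the BIOME methods of Albera, Ferréol, Comon and Chevalier [1] process of the order of $N^{q-1}$ sources with $N$ sensors.

That count is derived under a hypothesis: the VA must have no *ambiguities* of low rank, that is, no small set of directions whose virtual steering vectors are linearly dependent. The hypothesis matters because the user chooses the array but does not choose the sources. One would like a typical array to work for *every* configuration of sources.

*Bibliographical survey*

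Ambiguities go back to Schmidt [19], and have been analysed for physical arrays in [21] [15] and recently in [17]. Two kinds of guarantee are available for virtual arrays.

The first kind concerns generic mixtures. The FOOBI algorithm [5] [7] identifies of the order of $N^2$ sources at order four. Johnston, Lovitz and Vijayaraghavan [14] prove generic guarantees for a general version of it, which reaches the order $N^q$ at order $2q$. Hierarchies of larger linear systems serving the same purpose appear in [9] [13]. Generic guarantees leave out an exceptional set of mixtures, and do not tell whether a given array can produce one.

The second kind covers all configurations. Nested linear arrays [16] are designed so that the VA contains a long uniform array, and a Vandermonde determinant then applies. Without such a design, the published guarantees known to us are linear in $N$. They combine a parameter count on the physical array, as in the finite witness theorem [2], with the additive bound on the Kruskal rank of a Khatri–Rao product [20]. A parameter count cannot go further, since the geometry has $O(N)$ parameters whereas the configurations to be excluded have of the order of $N^q$.

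*Contribution*

In algebraic terms, the question is the following.

**Problem 1** *For a typical geometry, how large can $P$ be if, for every choice of $P$ distinct wave vectors, the virtual steering vectors must be linearly independent and recoverable from their span?*

For identical sensors, the answer is of the order of $N^q$, which is the size of the VA (theorem 1). It yields a blind method that works for all configurations. Compared with BIOME, it gains a factor of order $N$ and needs no condition on the signs of the cumulants. The method is a variant of the hierarchies of [9] [13]. What is new is the proof that a fixed level never fails.

The first ambiguity is then located more precisely (theorems 2 and 3). For the balanced arrangement and almost every linear array of large aperture, it occurs at asymptotically half the number of virtual sensors. For such arrays the hypothesis of [1] is thus false, and the loss is exactly a factor of two in the limit.

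The proofs use the differential argument of Ax [3] to turn a family of ambiguous arrays into a statement about minima of affine functions. Convexity then shows that this statement is impossible. Valuations have been applied to exponential sums in [12] and to secant varieties in [10], for other questions.

Transposition, conjugate transposition and conjugation are written $^{\mathsf T}$, $^{\mathsf H}$ and $^*$, and $\mathrm j^2=-1$. The canonical basis of $\mathbb Z^N$ is $\epsilon_1,\dots,\epsilon_N$. For $\alpha\in\mathbb Z^N$ we put $z^\alpha=\prod_n z_n^{\alpha_n}$, and $\alpha X=\sum_n\alpha_nx_n$ if $X$ has rows $x_n$. The symbols $O$ and $o$ refer to $N\to\infty$, with the order and the dimension fixed.

## 2 Assumptions and problem formulation

The sensors are located at $x_1,\dots,x_N\in\mathbb R^D$. These are the rows of the *geometry* $X\in\mathbb R^{N\times D}$. The observation is $As+\nu$, where $A$ is the $N\times P$ mixing matrix, with columns $a_p$. An integer $q\ge2$ is fixed, and the following is assumed.

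- (**A1**) The sources $s_p$ are independent. Their marginal cumulants $\zeta_p$ of order $2q$, with $q$ conjugated arguments, exist and are non zero.
- (**A2**) The noise $\nu$ is Gaussian, of arbitrary covariance, and independent of $s$.
- (**A3**) $a_p=Gz_p$, where $z_{pn}=e^{\mathrm j\,k_p\cdot x_n}$ and $G$ is an invertible matrix, which accounts for gains and coupling.
- (**A4**) The wave vectors $k_1,\dots,k_P\in\mathbb R^D$ are distinct.

Linear, planar and volume arrays correspond to $D=1,2,3$. For $D\le2$, $k_p$ is the projection of the physical wave vector on the line or plane of the array. Given the wavenumber $k_0$, a vector $k$ is *visible* if $\|k\|\le k_0$ for $D\le2$, and if $\|k\|=k_0$ for $D=3$. Increasing $k_0$ amounts to enlarging the aperture.

The blind problem is to find $A$, up to the order and scale of its columns, without knowing $X$, $G$ or $P$. A property holds for *almost every geometry* if it holds outside a Lebesgue null set of matrices $X$. This null set never depends on the sources, on $G$ or on $k_0$.

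## 3 Statistics of $2q$-th order

### *3.1 The statistical matrix*

Fix an arrangement index $0\le\ell\le q/2$; the other values give conjugate arrangements. By multilinearity [1, eq. (19)], the cumulants of order $2q$ of the observation form the matrix

$$\mathcal C=\mathcal A\,\mathrm{Diag}(\zeta_1,\dots,\zeta_P)\,\mathcal A^{\mathsf H},\qquad \mathcal A=[b_1\cdots b_P],\qquad b_p=a_p^{\otimes(q-\ell)}\otimes(a_p^*)^{\otimes\ell}. \tag{1}$$

The $b_p$ are the *virtual steering vectors*. The arrangement is *balanced* if $q=2\ell$.

### *3.2 Virtual sensors*

Let $\Lambda\subset\mathbb Z^N$ be the set of all vectors

$$\epsilon_{n_1}+\dots+\epsilon_{n_{q-\ell}}-\epsilon_{n_{q-\ell+1}}-\dots-\epsilon_{n_q},$$

and let $\Lambda^\star$ be the subset obtained with distinct indices. If $G=I$, the entries of $b_p$ are the numbers $z_p^\alpha=e^{\mathrm j\,k_p\cdot\alpha X}$, $\alpha\in\Lambda$. The virtual sensors are therefore the points $\alpha X$. For almost every geometry their number is $\mathcal N_{2q}^\ell=|\Lambda|$. For $N\ge q$,

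$$|\Lambda^\star|=\frac{N!}{(N-q)!\,(q-\ell)!\,\ell!},\qquad \mathcal N_{2q}^\ell=|\Lambda^\star|+O(N^{q-1}). \tag{2}$$

## 4 The identification method

### *4.1 The core equation*

Write $b_p=a_p\otimes b_p'$ and put $r=D+2$. For a tensor $f=(f_{\mathbf p})$, indexed by $\mathbf p=(p_1,\dots,p_r)\in\{1,\dots,P\}^r$, consider the condition

$$\sum_{\mathbf p}f_{\mathbf p}\prod_{h=1}^r a_{p_h}(i_h)\,b'_{p_h}(J_{\pi(h)})\quad\text{does not depend on the permutation }\pi\text{ of }\{1,\dots,r\}. \tag{3}$$

It is required for all $1\le i_h\le N$ and $1\le J_h\le N^{q-1}$. This is a linear system in $f$. It is satisfied by every *diagonal* tensor, that is, one supported on $p_1=\dots=p_r$.

**Theorem 1** *There is $c=c(q,D)>0$ such that the following holds for every $N$ and almost every geometry. For every mixture satisfying (**A3**)–(**A4**) with $P\le cN^q$, the matrix $\mathcal A$ has full column rank, and all solutions of (3) are diagonal.*

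The exponent is optimal, since the rank of $\mathcal A$ is at most $\mathcal N_{2q}^\ell\le N^q$.

### *4.2 Proof of theorem 1*

#### *4.2.1 From ambiguous geometries to valuations*

Let $\mathbb G$ be a space $\mathbb R^Q$ with the lexicographic order. A *valuation* on a field $\mathbb F\supset\mathbb C$ will mean a homomorphism $\mathrm{val}:\mathbb F^\times\to\mathbb G$ that vanishes on $\mathbb C^\times$ and satisfies $\mathrm{val}(g+g')\ge\min(\mathrm{val}\,g,\mathrm{val}\,g')$. If one term of a sum has strictly smaller valuation than all the others, then the sum is non zero and has that valuation.

**Proposition 1** *Consider a finite system of Laurent polynomial equations in a $P\times N$ matrix $z$ and a finite family $f$. Suppose that, for a set of geometries of positive measure, it has a solution in which $f$ has non zero complex entries and $z_{pn}=e^{\mathrm j\,k_p\cdot x_n}$ with distinct $k_p\in\mathbb R^D$.*

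*Then every non empty open subset of $\mathbb R^{N\times D}$ contains a rational matrix $\Xi$, with rows $\xi_n$, for which there are distinct real numbers $t_1,\dots,t_P$ with the following property. For all $\mathbb G$ and all $v_1,\dots,v_N\in\mathbb G$, the system has a solution with non zero entries in a valued field, such that*

$$\mathrm{val}\,z_{pn}=\lambda_p\cdot\xi_n+t_pv_n\qquad\text{for some }\lambda_1,\dots,\lambda_P\in\mathbb G^D. \tag{4}$$

Appendix A contains the proof. The $\lambda_p$ are not controlled. The useful facts are that the $t_p$ are distinct and that the $v_n$ may be chosen after them.

#### *4.2.2 Clusters of virtual sensors*

Take disjoint blocks $B_1,\dots,B_q$ of $M=\lfloor N/q\rfloor$ sensors each. Let $\mathcal B$ be the set of the $M^{q-1}$ vectors $\beta=\pm\epsilon_{n_2}\pm\dots\pm\epsilon_{n_q}$ with $n_h\in B_h$, where exactly the last $\ell$ signs are negative. If $G=I$, each $z_p^\beta$ is an entry of $b_p'$. For a matrix $W$ with rows $w_n\in\mathbb R^{D+1}$, the *cluster* of $\beta$ is the set $\{\beta W+w_i:\ i\in B_1\}$.

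**Proposition 2** *There is a non empty open set of matrices $W$ with the following property. Given at most $P$ convex subsets of $\mathbb R^{D+1}$ with disjoint interiors, the number of them that meet the cluster of $\beta$ is, on average over $\beta\in\mathcal B$, at most $\mu M$, where*

$$\mu=(2D+2)^{q-1}\,P/M^q+O\big(M^{-1/(D+2)}\big). \tag{5}$$

*The implied constant depends only on $q$ and $D$.*

This is shown in appendix B.

#### *4.2.3 Exclusion of non diagonal solutions*

The matrix $G$ multiplies all the $a_p$ by one invertible matrix and all the $b_p'$ by another. It changes neither the rank of $\mathcal A$ nor the solutions of (3), so we take $G=I$.

The case $P=1$ is trivial. By decreasing $c$ we may therefore assume that $P\ge2$ and that $N$ is large. If $\mathcal Af^0=0$ with $f^0\ne0$, then $f^0\otimes\mathbf 1^{\otimes(r-1)}$ is a non diagonal solution of (3). Hence only the second assertion needs proof.

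Suppose that it fails on a set of positive measure. Subtract from each solution its diagonal part. There are finitely many possible values of $P$ and finitely many supports. We may thus fix $P\le cN^q$ and a non empty support $\Sigma$ containing no diagonal index. Proposition 1 applies to (3), with unknowns $z$ and $(f_{\mathbf p})_{\mathbf p\in\Sigma}$.

*Choice of the valuation.* Any $r$ elements of $\mathcal B$ that use distinct sensors of $B_2$ are linearly independent. Remove a proper algebraic subset from the open set of proposition 2, so that $W$ maps every such $r$-tuple to affinely independent points of $\mathbb R^{D+1}$.

The remaining set contains a product of open sets $\mathcal O'\times\mathcal O''\subset\mathbb R^{N\times D}\times\mathbb R^N$. Take $\Xi\in\mathcal O'$ and $t_1,\dots,t_P$ from proposition 1. Then take $v\in\mathcal O''$ with entries linearly independent over the countable field $\mathbb Q(t_1,\dots,t_P)$. Put $\mathbb G=\mathbb R$ and $w_n=(\xi_n,v_n)$. Equation (4) reads $\mathrm{val}\,z_{pn}=\phi_p(w_n)$, where the linear forms $\phi_p=(\lambda_p,t_p)$ are distinct. Define

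$$H(y_1,\dots,y_r)=\min_{\mathbf p\in\Sigma}\Big(\mathrm{val}\,f_{\mathbf p}+\sum_{h=1}^r\phi_{p_h}(y_h)\Big).$$

Draw $i_1,\dots,i_r\in B_1$ and $\beta_1,\dots,\beta_r\in\mathcal B$ independently and uniformly. For a permutation $\pi$, put $Y_h^\pi=w_{i_h}+\beta_{\pi(h)}W$. Then $H(Y^\pi)$ is the smallest valuation of a term in the corresponding sum (3).

Let $\mathcal E_h$ be the following event. There are permutations $\pi,\pi'$, possibly equal, with $H(Y^\pi)=H(Y^{\pi'})$, and there are minimizers $\mathbf p$ at $Y^\pi$ and $\mathbf p'$ at $Y^{\pi'}$ with $p_h\neq p_h'$.

*The events $\mathcal E_h$ are rare.* Fix $h$ and $\pi$, and freeze all the arguments of $H$ except the $h$-th at their values in $Y^\pi$. The resulting function has the form

$$y\mapsto\min_p\big(g_p^\pi+\phi_p(y)\big),$$

where $p$ runs over the $h$-th coordinates of the elements of $\Sigma$. The numbers $g_p^\pi$ depend neither on $i_h$ nor on $\beta_{\pi(h)}$.

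The sets on which the different $p$ attain this minimum are convex and have disjoint interiors. Let $S^\pi$ be the set of those $p$ that attain it somewhere on the cluster of $\beta_{\pi(h)}$. It does not depend on $i_h$, and $\mathsf E|S^\pi|\le\mu M$ by proposition 2.

Now fix $\pi$, $\pi'$ and all the random variables except $i_h$. If $\mathcal E_h$ occurs through $\pi,\pi'$ when $i_h=i$, there are distinct $p\in S^\pi$ and $p'\in S^{\pi'}$ with

$$\tilde g_p^{\pi}+\lambda_p\cdot\xi_i+t_pv_i=\tilde g_{p'}^{\pi'}+\lambda_{p'}\cdot\xi_i+t_{p'}v_i,\qquad\text{where }\ \tilde g_p^\pi=g_p^\pi+\phi_p(\beta_{\pi(h)}W).$$

Here $\xi_i$ is rational and $t_p\ne t_{p'}$. So $v_i$ lies in the span, over $\mathbb Q(t_1,\dots,t_P)$, of $(D+1)(|S^\pi|+|S^{\pi'}|)$ real numbers that do not depend on $i$. By the choice of $v$, at most that many indices $i$ qualify. Summing over $h,\pi,\pi'$ gives

$$\Pr(\mathcal E_1\cup\dots\cup\mathcal E_r)\le 2r\,(r!)^2(D+1)\,\mu .$$

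By (5), this is less than $1/2$ if $c$ is small and $N$ is large. The probability that two of the $\beta_h$ share their sensor in $B_2$ is at most $r^2/M<1/2$. Hence there is an outcome in which no $\mathcal E_h$ occurs and the points $\beta_hW$ are affinely independent.

*Contradiction.* For this outcome, the case $\pi=\pi'$ shows that each $Y^\pi$ has a unique minimizer. The sum (3) attached to $\pi$ therefore has valuation $H(Y^\pi)$. These sums are equal, so all the $H(Y^\pi)$ are equal. Since no $\mathcal E_h$ occurs, all the minimizers coincide with a single $\mathbf p\in\Sigma$. It follows that

$$\sum_h\phi_{p_h}(\beta_{\pi(h)}W)\quad\text{does not depend on }\pi .$$

As $\mathbf p$ is not diagonal, $p_h\ne p_{h'}$ for some $h,h'$. Comparing $\pi$ with the permutation obtained by exchanging $\pi(h)$ and $\pi(h')$ gives

$$(\phi_{p_h}-\phi_{p_{h'}})\big(\beta_{\pi(h)}W-\beta_{\pi(h')}W\big)=0\qquad\text{for every }\pi .$$

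A non zero linear form is thus constant on $D+2$ affinely independent points of $\mathbb R^{D+1}$, which is impossible. ∎

### *4.3 Implementation*

The input is the exact matrix $\mathcal C$, together with $q$ and $D$.

**Step1** Compute the rank $P$ of $\mathcal C$ and a matrix $E$ whose columns form a basis of its range.

**Step2** Find all $S\in(\mathbb C^P)^{\otimes r}$ such that $E^{\otimes r}S$, whose indices are $r$ pairs $(i_h,J_h)$, is invariant under permutations of $J_1,\dots,J_r$.

**Step3** Form the span of the $P\times P$ slices of these tensors, obtained by fixing the last $r-2$ indices. Draw two matrices $S_1,S_2$ from it with independent Gaussian coordinates, and compute the eigenvectors of $S_1S_2^{-1}$.

**Step4** Multiply each eigenvector by $E$, reshape the result into an $N\times N^{q-1}$ matrix, and output a non zero column.

**Corollary 1** *For almost every geometry and every mixture satisfying (**A1**)–(**A4**) with $P\le cN^q$, these steps return $A$, up to the order and scale of its columns, with probability one over the draws of step 3. They involve only matrices of size $N^{O(1)}$. Up to the same indeterminacies, $A$ is the only complex matrix with at most $P$ columns that yields $\mathcal C$ through (1).*

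*Proof.* By theorem 1 and (**A1**), $\mathcal C$ has rank $P$, and $\mathcal A=EV$ with $V$ invertible. The solutions of step 2 are the tensors $V^{\otimes r}f$ with $f$ diagonal. Their slices span the matrices $V\Delta V^{\mathsf T}$ with $\Delta$ diagonal. So $S_1S_2^{-1}=V\Delta_1\Delta_2^{-1}V^{-1}$ almost surely exists and has simple eigenvalues, and its eigenvectors are the columns of $V$. Step 4 then meets multiples of the matrices $a_pb_p'^{\mathsf T}$.

Any other representation (1) with at most $P$ terms has exactly $P$ independent virtual steering vectors, all in the range of $\mathcal A$. If $\mathcal Af^0$ is one of them, it is a Kronecker product, so $(f^0)^{\otimes r}$ solves (3). This tensor is diagonal, hence $f^0$ has a single non zero entry. ∎

## 5 Identifiability

### *5.1 Ambiguities of the VA*

Let $D\le3$ and $N\ge q$. Denote by $\rho_{2q}^\ell$ the largest integer such that any $\rho_{2q}^\ell$ distinct visible wave vectors have linearly independent virtual steering vectors. This is the lowest rank of an ambiguity of the VA. It does not depend on $G$. The hypothesis of [1, section 5.2], written at order $2q$, is that $\rho_{2q}^\ell=\mathcal N_{2q}^\ell$.

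**Theorem 2** *For almost every geometry and every $k_0$:*

1. *if $D=1$, then $\rho_{2q}^\ell\ge|\Lambda^\star|/3$ and $\rho_{2q}^\ell\ge(1/2-o(1))\,\mathcal N_{2q}^\ell$;*
2. *if $D=2$, then $\rho_{2q}^\ell\ge|\Lambda^\star|/18$;*
3. *if $D=3$, then $\rho_{2q}^\ell\ge\lfloor cN^q\rfloor$.*

The third item is part of theorem 1. The first two are established in appendix C.

**Theorem 3** *Let $q=2\ell$ and $d=\min(D,2)$. For almost every geometry, and all $k_0$ above a value depending on the geometry,*

$$\rho_{2q}^\ell\le\frac{\mathcal N_{2q}^\ell}{d+1}+O(N^{q-1}).$$

*In particular, under these conditions, linear arrays satisfy $\rho_{2q}^\ell=(1/2+o(1))\,\mathcal N_{2q}^\ell$.*

The ambiguities are constructed in appendix D.

### *5.2 Processing power*

For $q\ge3$, the $2q$-BIOME method requires the virtual mixture of order $q-1$ to have full column rank. This holds for all configurations of $P$ visible sources exactly when $P\le\rho_{2(q-1)}^\ell$. By theorem 2, the order $N^{q-1}$ announced in [1] is therefore valid for all configurations and almost every geometry.

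By theorem 3, the constant is not. For 6-BIOME with $\ell=1$ and almost every linear array of large aperture, the rank condition holds for all configurations up to $(1/2+o(1))N^2$ sources and no further, while the VA has $N^2-N+1$ elements.

The same theorems apply to calibrated arrays.

**Corollary 2** *Let $X$ and $G$ be known, and let the $\zeta_p$ be arbitrary non zero reals. The cumulants of order $2q$ distinguish all configurations of at most $P$ visible sources if and only if $2P\le\rho_{4q}^q$. For almost every geometry, the largest such $P$ is of order $N^{2q}$. For almost every linear array of large enough aperture, it equals*

$$\Big(\frac14+o(1)\Big)\frac{N^{2q}}{(q!)^2}.$$

*Proof.* Once $G$ is removed, the cumulants are the entries of $\sum_p\zeta_p\,z_p^{\otimes q}\otimes(z_p^*)^{\otimes q}$. Two configurations with equal cumulants give a dependency among at most $2P$ balanced virtual steering vectors of order $4q$.

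Conversely, take a dependency among $\rho_{4q}^q+1$ such vectors. The exponent set is symmetric about the origin, so the conjugate coefficients also form a dependency, and the coefficients may be taken real. Splitting the terms into two halves gives two configurations with equal cumulants. The estimates follow from theorems 2 and 3 and from (2). ∎

## 6 Conclusion

For identical sensors and plane waves, a randomly placed array attains the order of magnitude of the VA bound for all source configurations at once, blindly and by linear algebra. For linear arrays of large aperture and the balanced arrangement, the VA is free of ambiguities up to asymptotically half of its size.

These results concern exact cumulants and give no bound on the number of snapshots. The constant $c$ produced by the proof is small, and the aperture required in theorem 3 has not been estimated. For planar arrays of large aperture and the balanced arrangement, the limiting fraction has only been placed between $1/18$ and $1/3$. Its exact value remains open.

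## A Proof of proposition 1

*An analytic family.* The triples $(X,K,f)$ that solve the system, where $K$ has distinct rows $k_p$ and $f$ has non zero entries, form a real analytic subset of an open set. Such a set is a countable union of real analytic submanifolds [4]. By Sard's theorem, the projection on $X$ is a submersion at some point of one of them. So there is a real analytic solution $K(X),f(X)$ on an open ball $U$.

Let $\mathbb F$ be the fraction field of the complex valued real analytic functions on $U$. It carries the partial derivatives $\partial$ with respect to the entries of $X$, whose common field of constants is $\mathbb C$. The functions $u_{pn}=k_p\cdot x_n$ and $z_{pn}=e^{\mathrm ju_{pn}}$ belong to $\mathbb F$, and $(z,f)$ solves the system there. It remains to construct the valuation.

For a $P\times N$ matrix $\sigma$, write $\langle\sigma,u\rangle=\sum\sigma_{pn}u_{pn}$. Let $\Omega$ be the space of Kähler differentials of $\mathbb F$ over $\mathbb C$. Define

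$$R=\{\sigma\in\mathbb Q^{P\times N}:\langle\sigma,u\rangle\text{ is constant}\},\qquad \mathcal K=\Big\{\sigma\in\mathbb F^{P\times N}:\sum\sigma_{pn}\frac{dz_{pn}}{z_{pn}}=0\text{ in }\Omega\Big\}.$$

The $\mathbb F$-span $R_{\mathbb F}$ of $R$ is contained in $\mathcal K$.

*The argument of Ax.* We claim that

$$\sigma\in\mathcal K\ \text{ and }\ \sigma X=0\quad\Longrightarrow\quad\sigma\in R_{\mathbb F}. \tag{A.1}$$

We follow [3] and use this result [18, proposition 4]: if $\theta_1,\dots,\theta_s\in\mathbb C$ are linearly independent over $\mathbb Q$, and if $\sum_i\theta_i\,dg_i/g_i=dg$ in $\Omega$ with $g_i\in\mathbb F^\times$ and $g\in\mathbb F$, then all the $g_i$ belong to $\mathbb C$.

Put $\omega_{pn}=dz_{pn}/z_{pn}-\mathrm j\,du_{pn}$. For $\sigma$ as in (A.1), the terms in $dk_p$ cancel, and

$$\sum\sigma_{pn}\omega_{pn}=-\mathrm j\sum\sigma_{pn}\,k_p\cdot dx_n .$$

Each $\partial$ defines a linear form $dg\mapsto\partial g$ on $\Omega$, which annihilates every $\omega_{pn}$. Applying these forms shows that the coefficient of each coordinate of each $dx_n$ on the right is zero. Hence $\sum\sigma_{pn}\omega_{pn}=0$.

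Each $\partial$ also acts on $\Omega$, by $g\,dg'\mapsto(\partial g)\,dg'+g\,d(\partial g')$. This action sends $\omega_{pn}$ to $d(\partial z_{pn}/z_{pn}-\mathrm j\,\partial u_{pn})=0$. So the space of $\mathbb F$-linear relations among the $\omega_{pn}$ is stable under every $\partial$. Its reduced echelon basis is therefore constant, because the derivative of a basis vector is a relation that vanishes at all pivots.

Write a constant relation as $\sigma^0=\sum_i\theta_i\sigma^i$, with integer matrices $\sigma^i$ and with $\theta_i$ independent over $\mathbb Q$. Then

$$\sum_i\theta_i\,\frac{d(z^{\sigma^i})}{z^{\sigma^i}}=d\big(\mathrm j\langle\sigma^0,u\rangle\big).$$

By the quoted result each $z^{\sigma^i}$ is constant, so $\sigma^i\in R$. This proves (A.1).

*Replacing $X$ by a rational matrix.* For $\Xi\in\mathbb F^{N\times D}$, let $\mathcal L_\Xi=\{\sigma\in\mathbb F^{P\times N}:\sigma\Xi=0\}$. By (A.1), $\mathcal K\cap\mathcal L_X=R_{\mathbb F}\cap\mathcal L_X$. Call $\delta$ the dimension of this space.

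The space $R$ is rational and the entries of $X$ are algebraically independent. So the rank of $\sigma\mapsto\sigma\Xi$ on $R_{\mathbb F}$ is largest at $\Xi=X$, and $\dim(R_{\mathbb F}\cap\mathcal L_\Xi)\ge\delta$ for every $\Xi$.

On $\mathcal K$, choose a minor of the same map that is non zero at $X$ and of maximal size. It is a non zero polynomial $\Theta(\Xi)$ with coefficients in $\mathbb F$, and $\dim(\mathcal K\cap\mathcal L_\Xi)\le\delta$ wherever it does not vanish. Consequently

$$\mathcal K\cap\mathcal L_\Xi=R_{\mathbb F}\cap\mathcal L_\Xi\qquad\text{if }\Theta(\Xi)\ne0. \tag{A.2}$$

*Choice of $\Xi$ and of the $t_p$.* Let $\eta_\sigma=\langle\sigma,u\rangle$ for $\sigma\in R$, and let $\mathbb L\subset\mathbb R$ be the countable field generated by these constants. Pick $X^0\in U$ with entries algebraically independent over $\mathbb L$. Consider the linear system

$$\langle\sigma,\kappa\,(X^0)^{\mathsf T}\rangle=\eta_\sigma\qquad(\sigma\in R)$$

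in the $P\times D$ matrix $\kappa$. Its coefficients lie in $\mathbb L(X^0)$, and $K(X^0)$ is a real solution with distinct rows. The solutions over $\mathbb L(X^0)$ are dense among the real ones, so one of them has distinct rows. It is the value at $X^0$ of a matrix $\kappa(\Xi)$ of real rational functions. This matrix has distinct rows and satisfies $\langle\sigma,\kappa(\Xi)\,\Xi^{\mathsf T}\rangle=\eta_\sigma$ identically.

A non zero polynomial over $\mathbb F$ cannot vanish at all the rational points of an open box. So the given open set contains a rational $\Xi$ at which $\Theta\neq0$ and at which $\kappa$ is defined and has distinct rows. Choose $\theta\in\mathbb R^D$ so that the numbers $t_p=\kappa_p(\Xi)\cdot\theta$ are distinct.

For real $v_n$, differentiate the last identity in the direction $\dot\xi_n=v_n\theta$. This shows that the matrix

$$T_{pn}=t_pv_n+\dot\kappa_p\cdot\xi_n$$

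is orthogonal to $R$. Working coordinate by coordinate, we obtain such a matrix for all $v_n\in\mathbb G$, with $\dot\kappa_p\in\mathbb G^D$.

*The valuation.* Let $L=\{\sigma\in\mathbb Q^{P\times N}:\sigma\Xi=0\}$. Choose integer matrices $\sigma^1,\dots,\sigma^s$ forming a basis of a complement of $L\cap R$ in $L$. By (A.2), no non trivial $\mathbb F$-linear combination of them lies in $\mathcal K$. The monomials $z^{\sigma^i}$ thus have independent differentials, and are algebraically independent over $\mathbb C$.

Complete them into a transcendence basis of $\mathbb F$. Give $z^{\sigma^i}$ the value $\langle\sigma^i,T\rangle$, the other basis elements the value $0$, and each polynomial the least value of its monomials. This defines a valuation on the field generated by the basis. A valuation extends to any algebraic extension, with values in the divisible hull of its value group [11, chapter 3]. We so obtain $\mathrm{val}:\mathbb F^\times\to\mathbb G$.

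The matrix $(\mathrm{val}\,z_{pn})-T$ is orthogonal to the $\sigma^i$ by construction. Both of its terms are orthogonal to $R$. It is therefore orthogonal to $L$, so its $p$-th row has the form $(\lambda_p'\cdot\xi_n)_n$. Equation (4) follows with $\lambda_p=\lambda_p'+\dot\kappa_p$. ∎

## B Proof of proposition 2

Put $D'=D+1$ and $\delta=1/(D'+1)$. We first use the standard random argument for Heilbronn type problems. It gives points $y_1,\dots,y_M$ of the open unit ball of $\mathbb R^{D'}$, with distinct first coordinates, such that any $2D'+1$ of them have a convex hull of volume larger than $V=c_1M^{-(2-\delta)}$. Here $c_1>0$ depends only on $D$.

To see this, draw the points independently and uniformly. Suppose that $2D'+1$ of them have a hull of volume at most $V$. Select the $D'$ among them that span the simplex of largest $(D'-1)$-dimensional area, say $a$.

Each of the other $D'+1$ points is within distance $D'V/a$ of the hyperplane of this simplex. By maximality, its projection has barycentric coordinates in $[-1,1]$. These points thus lie in a region of volume at most $C_1V$ determined by the selected ones. The probability of failure is at most $M^{2D'+1}(C_2V)^{D'+1}$, which is less than $1$ for small $c_1$.

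Choose $\eta>0$ so small that the open balls of radius $\eta$ around the $y_i$ lie in the unit ball and have disjoint projections on the first axis, and that the volume bound persists for points taken in distinct balls.

A convex set that meets $\nu$ of these balls contains $\lfloor\nu/(2D'+1)\rfloor$ disjoint polytopes of volume larger than $V$ inside the unit ball. They are obtained by grouping the balls in the order of their first coordinates. Hence $m$ convex sets with disjoint interiors have at most

$$2D'm+C_3M^{2-\delta} \tag{B.1}$$

incidences with the $M$ balls.

Now iterate. The balls of level $h$ have radius $\eta^h$ and centres $y_{i_1}+\eta y_{i_2}+\dots+\eta^{h-1}y_{i_h}$. Let $I_h$ be their number of incidences with the given convex sets, so that $I_0\le P$. Apply (B.1), rescaled, inside each ball of level $h-1$ to the sets that meet this ball. This gives $I_h\le2D'I_{h-1}+C_3M^{h+1-\delta}$, whence

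$$I_{q-1}\le(2D')^{q-1}P+O(M^{q-\delta}).$$

For $2\le h\le q$, place the $i$-th sensor of $B_h$ at $\pm\eta^{h-2}y_i$, with the sign that this block has in $\mathcal B$. Place the sensors of $B_1$ at the origin. Each cluster then lies in its own open ball of level $q-1$, and this remains true for all nearby $W$. Dividing $I_{q-1}$ by $M^{q-1}$ gives (5). ∎

## C Proof of theorem 2

A minimum will be called *tied* if it is attained by at least two indices.

**Proposition 3** *Let $\Lambda'\subset\mathbb Z^N$ be a finite set on which each coordinate takes at most $b$ values. Let points $y_\alpha\in\mathbb R^D$ and a number $C\ge1$ be such that the minimum of any $g$ real affine functions with distinct gradients is tied at $y_\alpha$ for at most $C(g-1)$ elements $\alpha\in\Lambda'$. Let $\mathbb G=\mathbb R^N$, $\gamma_p\in\mathbb G$, $\lambda_p\in\mathbb G^D$, and let $t_1,\dots,t_m$ be distinct reals. If*

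$$\min_{p\le m}\,(\gamma_p+\lambda_p\cdot y_\alpha+t_p\,\alpha) \tag{C.1}$$

*is tied for every $\alpha\in\Lambda'$, then $|\Lambda'|\le bC(m-1)$.*

*Proof.* We use induction on $N$. If $N=0$, then $\Lambda'$ has at most one element, and $m\ge2$ if it has one.

For $N\ge1$, let $\gamma_p^1$ and $\lambda_p^1$ be the leading lexicographic components. Partition the indices $p$ into $g$ *groups* according to the value of $\lambda_p^1$. For a group $\Gamma$ and a value $i$ of $\alpha_1$, let the *class* $S_{\Gamma,i}$ be the set of minimizers of $\gamma_p^1+t_pi$ in $\Gamma$. Adding the two inequalities that express minimality shows that

$$i<i',\quad p\in S_{\Gamma,i},\quad p'\in S_{\Gamma,i'}\quad\Longrightarrow\quad t_p\ge t_{p'}. \tag{C.2}$$

Remove from each class its element of smallest $t_p$. By (C.2), the remaining sets are disjoint, and they omit the element of $\Gamma$ of smallest $t_p$. Hence $\sum_i(|S_{\Gamma,i}|-1)\le|\Gamma|-1$.

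For fixed $i$, each group contributes one affine function of $y_\alpha$ to the leading component of (C.1). At most $C(g-1)$ elements $\alpha$ with $\alpha_1=i$ give a tie between groups.

For any other such $\alpha$, a single group $\Gamma$ attains the leading minimum. The tie in (C.1) then occurs within $S_{\Gamma,i}$, in the remaining $N-1$ components. By induction there are at most $bC(|S_{\Gamma,i}|-1)$ such $\alpha$. The total is at most

$$bC(g-1)+bC(m-g)=bC(m-1).\qquad∎$$

*Explicit bounds.* Suppose that a set of geometries of positive measure admits a minimal dependent family of $m$ virtual steering vectors, with wave vectors anywhere in $\mathbb R^D$. Apply proposition 1 to the system

$$\sum_{p\le m}f_p\,z_p^\alpha=0\qquad(\alpha\in\Lambda^\star), \tag{C.3}$$

with $\mathbb G=\mathbb R^N$ and $v_n=\epsilon_n$. Each sum vanishes, so (C.1) is tied, with $\gamma_p=\mathrm{val}\,f_p$ and $y_\alpha=\alpha\Xi$. On $\Lambda^\star$ we may take $b=3$.

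If $D=1$, choose $\Xi$ so that the $y_\alpha$ are distinct. A minimum of $g$ affine functions has at most $g-1$ breakpoints, so $C=1$.

If $D=2$, note that the elements of $\Lambda^\star$ have equal norms, so no three are collinear. Choose $\Xi$ so that the $y_\alpha$ are distinct with no three collinear. A tie between distinct gradients is a point of non differentiability of the minimum, and so lies on a closed side common to two of its two-dimensional cells. The adjacency graph of the cells is simple and planar, so there are at most $3(g-1)$ sides. Each side contains at most two points $y_\alpha$, so $C=6$.

We obtain $|\Lambda^\star|\le3(m-1)$ for $D=1$ and $|\Lambda^\star|\le18(m-1)$ for $D=2$. The smallest ambiguity has $m=\rho_{2q}^\ell+1$, which gives the two explicit bounds.

*The constant $1/2$.* Let $D=1$ and keep the assumption on $m$. We add a leading component to the valuation, which reduces the problem to $b=2$.

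Fix $L\ge q$ and take $L$ disjoint blocks of $\lfloor N/L\rfloor$ sensors. Let $\Lambda^\circ$ consist of the $\alpha\in\Lambda^\star$ whose $q$ non zero entries lie in $q$ different blocks. The *type* $\tau\in\{0,\pm1\}^L$ of $\alpha$ lists its sums over the blocks. There are at most $L^q$ types, and no three are collinear. Within one type, each coordinate of $\alpha$ takes at most two values.

Choose $\bar\xi\in\mathbb R^L$ so that the numbers $\tau\cdot\bar\xi$ are distinct. In proposition 1, take each $\xi_n$ within $\varepsilon$ of the entry of $\bar\xi$ belonging to its block, with the $y_\alpha$ distinct. The points $y_\alpha$ of type $\tau$ then lie in an interval $I_\tau$ of length $2q\varepsilon$ centred at $\tau\cdot\bar\xi$.

If $\varepsilon$ is small enough, then whatever the resulting $t_p$, there is $u\in\mathbb R^L$ for which the heights $\tau\cdot u$ are distinct and

$$\frac{(\tau_2-\tau_1)\cdot u}{(\tau_3-\tau_2)\cdot u}\;\frac{t_{p_1}-t_{p_1'}}{t_{p_2}-t_{p_2'}}\ne\frac{y_2-y_1}{y_3-y_2} \tag{C.4}$$

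for all distinct types $\tau_1,\tau_2,\tau_3$, all $y_i\in I_{\tau_i}$, and all $p_1\ne p_1'$, $p_2\ne p_2'$.

Indeed, let $u$ be standard Gaussian. The log-modulus of the first ratio has a law without atoms, which does not depend on $\varepsilon$ or on the $t_p$. For each triple of types it must avoid at most $m^4$ intervals, whose lengths tend to $0$ with $\varepsilon$. The probability of failure therefore tends to $0$, uniformly in the $t_p$.

Use $\mathbb G=\mathbb R^{1+N}$, with $v_n=(u_l,\epsilon_n)$ for $n$ in the $l$-th block. Define groups $\Gamma$ and classes $S_{\Gamma,\tau}$ from the leading component as above, with $\tau\cdot u$ in place of $i$. Let $\psi_{\Gamma,\tau}(y)$ be the leading affine function of a class. Call the class *active* if this function attains $\min_{\Gamma'}\psi_{\Gamma',\tau}$ somewhere on $I_\tau$.

Within a type, the number of ties between groups is less than the number of active classes. Proposition 3, with $b=2$ and $C=1$, bounds the other points. Hence

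$$|\Lambda^\circ|\le\sum_{\text{active}}\big(1+2(|S_{\Gamma,\tau}|-1)\big)=\sum_{\text{active}}\big(2|S_{\Gamma,\tau}|-1\big). \tag{C.5}$$

Order the active classes of a group $\Gamma$ by height, and let $a$ be their number. Call two consecutive ones *linked* if they intersect, and let $e$ be the number of links. By (C.2), their sizes add up to at most $|\Gamma|+e$. Moreover $2e\le a+a'$, where $a'$ counts the classes linked on both sides. So $\Gamma$ contributes at most $2|\Gamma|+2e-a\le2|\Gamma|+a'$ to (C.5).

A given triple $(\tau_1,\tau_2,\tau_3)$ can form two successive links in at most one group. Suppose that it does in two groups $\Gamma\ne\Gamma'$, through the elements $p_1,p_2\in\Gamma$ and $p_1',p_2'\in\Gamma'$. Both groups are active at $\tau_i$, so $\psi_{\Gamma,\tau_i}=\psi_{\Gamma',\tau_i}$ at some $y_i\in I_{\tau_i}$. Let $\Delta\ne0$ be the difference of their slopes. Subtracting successive equalities gives

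$$\Delta\,(y_{i+1}-y_i)+(t_{p_i}-t_{p_i'})\,(\tau_{i+1}-\tau_i)\cdot u=0\qquad(i=1,2),$$

which contradicts (C.4).

The numbers $a'$ thus add up to at most $L^{3q}$, and $|\Lambda^\circ|\le2m+L^{3q}$. As $N\to\infty$, the ratio $|\Lambda^\circ|/\mathcal N_{2q}^\ell$ tends to $L(L-1)\cdots(L-q+1)/L^q$. Since $L$ is arbitrary, $m\ge(1/2-o(1))\,\mathcal N_{2q}^\ell$. ∎

## D Proof of theorem 3

Let $y_\alpha\in\mathbb R^d$ consist of the first $d$ coordinates of $\alpha X$. For almost every geometry, the first coordinates of the sensors are rationally independent, and any $d+1$ affinely independent elements of $\Lambda$ have affinely independent images. A line of $\mathbb R^N$ contains at most $q+1$ elements of $\Lambda$. So an affine hyperplane of $\mathbb R^d$ contains at most $q+1$ of the $y_\alpha$.

For $w$ in the torus $\mathbb T^N$ of vectors with unimodular entries, call $(w^\alpha)_{\alpha\in\Lambda}$ a *character*. Characters span $\mathbb C^\Lambda$. Let $\mathcal J(w)$ be the span of the $d+1$ vectors $(w^\alpha)_\alpha$ and $(\mathrm j\,y_{\alpha,i}\,w^\alpha)_\alpha$, $1\le i\le d$.

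*Spanning with few points.* Let $\mathcal U\subset\mathbb C^\Lambda$ have codimension larger than $q+1$. Its annihilator is a space of Laurent polynomials in $w$, with more than $q+1$ distinct lexicographic leading exponents. Choose $d+1$ of these polynomials whose leading exponents have affinely independent $y_\alpha$.

Pair them with the generators of $\mathcal J(w)$. The determinant of the pairings is a Laurent polynomial, whose leading coefficient is a non zero multiple of $\det[1\ \ y_\alpha]$. It is therefore non zero at some $w\in\mathbb T^N$, and for this $w$ we have $\dim(\mathcal U+\mathcal J(w))=\dim\mathcal U+d+1$.

Repeat this step as long as possible, then add at most $q+1$ characters. We obtain $w_1,\dots,w_{m_1}$ with

$$\sum_{p\le m_1}\mathcal J(w_p)=\mathbb C^\Lambda,\qquad m_1\le\frac{|\Lambda|}{d+1}+q+1. \tag{D.1}$$

*Cancelling their sum.* Every vector of $\mathbb C^\Lambda$ is a combination of $O(N^{q-1})$ characters. To prove this, first subtract a combination of at most $|\Lambda\setminus\Lambda^\star|=O(N^{q-1})$ characters, so that the vector is supported on $\Lambda^\star$.

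The set $\Lambda^\star$ is covered by $O(N^{q-1})$ *stars* $\{\beta+\epsilon_n:\ n\notin\operatorname{supp}\beta\}$, where $\beta$ has $q-\ell-1$ entries $1$, $\ell$ entries $-1$, and zeros elsewhere. An element of $\Lambda$ lies in this star exactly when it agrees with $\beta$ on $\operatorname{supp}\beta$. Since $|\alpha_n-\beta_n|\le q$, averaging over the $(q+1)$-th roots of unity expresses the indicator of the star through $(q+1)^{q-1}$ characters.

Multiplying the indicator by one character gives any unimodular function on the star. Any function on the star is a multiple of a sum of two unimodular ones. This proves the assertion.

Apply it to the opposite of the sum of the characters in (D.1). This yields $m\le|\Lambda|/(d+1)+O(N^{q-1})$ points $w_p\in\mathbb T^N$ and coefficients $f_p^0$ with

$$\sum_{p\le m}f_p^0\,w_p^\alpha=0\quad(\alpha\in\Lambda),\qquad f_p^0=1\ \text{ for }p\le m_1 .$$

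Since $\Lambda=-\Lambda$, the coefficients may be replaced by their real parts.

*Passing to wave vectors.* Consider the map

$$\Psi(f,\kappa)=\Big(\sum_{p\le m}f_p\,w_p^\alpha\,e^{\mathrm j\,\kappa_p\cdot y_\alpha}\Big)_{\alpha\in\Lambda},\qquad f\in\mathbb R^m,\ \ \kappa_p\in\mathbb R^d .$$

It takes values in the real space of vectors $g$ with $g_{-\alpha}=g_\alpha^*$, whose complexification is $\mathbb C^\Lambda$. It vanishes at $(f^0,0)$, where its differential is onto by (D.1). By the inverse function theorem, any map into the same space that is sufficiently $C^1$-close to $\Psi$ near this point has a zero with $f_1\neq0$ and all $\|\kappa_p\|<1$.

By Kronecker's theorem, there are vectors $k_p^0$ on the first axis, at mutual distances larger than $2$, for which $(e^{\mathrm j\,k_p^0\cdot x_n})_n$ is as close to $w_p$ as desired. Replacing each $w_p$ by this approximation gives a dependency among the distinct wave vectors $k_p^0+\kappa_p$. If $D\le2$, these are visible for all large $k_0$.

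If $D=3$, lift $k\in\mathbb R^2$ to the visible vector $(k,\sqrt{k_0^2-\|k\|^2})$, and multiply the equation indexed by $\alpha$ by $e^{-\mathrm jk_0(\alpha X)_3}$. As $k_0\to\infty$, the function $\sqrt{k_0^2-\|k\|^2}-k_0$ tends to $0$ in $C^1$ on compact sets. So the zero persists for all large $k_0$.

In every case $\rho_{2q}^\ell<m$. Combined with theorem 2, this also gives the statement on linear arrays. ∎
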